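# An approximability theorem for deep kernel learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The representer theorem of Bohn, Griebel and Rieger turns learning with a composition of $L$ kernel functions into a finite-dimensional but nonconvex minimization problem. We determine how well this problem can be solved efficiently. For $N$ samples, unrestricted hidden dimensions and Gaussian or other smooth radial kernels, the answer is the same for every fixed $L\ge2$. A line search over one parameter of a label-independent kernel comes within a factor $12LN$ of the global minimum, while the factor $N^{1-\varepsilon}$ is NP-hard under randomized reductions. Moreover, overparametrization does not remove the difficulty. Unless NP has randomized quasi-polynomial algorithms, two-layer Gaussian machines with one hidden coordinate cannot be learned, even weakly, by Hölder radial kernel machines of any constant depth, any width and any polynomial norm.

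## 1 Introduction

Kernel methods rest on two facts. The representer theorem makes interpolation and regression in a reproducing kernel Hilbert space (RKHS) finite-dimensional, and convexity makes the resulting problem efficiently solvable. Both facts persist in multiple kernel learning, where a convex combination of given kernels is fitted to the data [LC04].

Deep kernel learning gains flexibility by composing a kernel with learned maps, see e.g. [WH16]. Bohn, Griebel and Rieger [BGR17] showed that the first fact survives for any number of layers, and their theorem has since been adapted to various architectures [WSH21, BD24, HSB25]. The fate of the second fact was left open. Dinuzzo [Di10] had reduced the case of two layers with a linear outer kernel to multiple kernel learning. For nonlinear outer kernels, the authors of [BGR17] name global minimization as a difficulty and resort to a quasi-Newton method with random restarts. We know of no algorithm with a global guarantee for their problem, and of no NP-hardness result. Classical hardness proofs for neural networks [BR92] rely on a small prescribed width, so they leave open whether wide or additional layers make the problem easy.

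In this paper we prove three results.

* On $N$ data points, every composition of radial kernel functions coincides with a function from the RKHS of one explicit kernel, which only requires bounds on the inner norms. The squared outer norm grows by at most $2N$, whatever the depth and the position of the points. This yields a $12LN$-approximation algorithm (Theorem 1, Corollary 2).
* This ratio is optimal up to $N^{\varepsilon}$ for every $L\ge2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 4). Thus, in the worst case, no efficient method of learning the inner layers does substantially better than tuning a bandwidth.
* Learning remains hard if the learner may use more layers, unlimited width, other radial kernels and superpolynomial norms (Theorem 5). Here we only assume that NP has no randomized quasi-polynomial algorithms.

Section 2 recalls the kernels and the minimization problems. Section 3 contains the algorithm. Section 4 contains the lower bounds and compares them with results on neural networks. We conclude in Section 5, and two technical lemmas are proved in the appendices.

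## 2 Concatenated interpolation and regression

### 2.1 Kernel choice

We call a kernel *radial* if
$$K(z,z')=\varphi(|z-z'|^2),\qquad \varphi(t)=\int_0^\infty e^{-st}\,d\pi(s),$$
for a probability measure $\pi$ on $(0,\infty)$. By Schoenberg's theorem, these are all normalized continuous radial functions which vanish at infinity and are positive definite in every dimension [We05]. We call $K$ *Hölder* if $1-\varphi(t)\le C_0t^\alpha$ for some $\alpha\in(0,1]$, and *smooth* if $\int s^2d\pi<\infty$. Smooth kernels are Hölder. Gaussians and inverse multiquadrics are smooth, and all radial Matérn kernels are Hölder.

Let $s\sim\pi$ and let $\gamma$ be an independent standard Gaussian vector. Then $K(z,z')=\mathbb E\,e^{\mathrm i\sqrt{2s}\,\gamma\cdot(z-z')}$. Hence there is a linear isometry $f\mapsto\hat f$ from the RKHS into $L^2$ with
$$f(z)=\mathbb E\big[\hat f(s,\gamma)\,e^{\mathrm i\sqrt{2s}\,\gamma\cdot z}\big].\tag{1}$$

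For vector-valued functions we use the kernel $K\cdot I$, so that $\|f\|^2$ is the sum of the squared norms of the components. Then $|f(z)|\le\|f\|$, and for Hölder kernels
$$|f(z)-f(z')|\le\sqrt{2C_0}\,\|f\|\,|z-z'|^\alpha.\tag{2}$$
For smooth kernels, differentiating (1) gives the operator norm bounds
$$\|Df(z)\|\le C\|f\|,\qquad \|D^2f(z)\|\le C\|f\|,\tag{3}$$
with $C$ independent of all dimensions. On the unit ball, (3) also holds for the polynomial kernel $(1+z\cdot z')^p$, $p\ge1$, whose feature map is $(1,z)^{\otimes p}$.

Finally, let $M$ be the kernel matrix of $N$ points. We recall that $u\in\mathbb R^N$ has an interpolant of squared norm at most $b$ if and only if $uu^T\preceq bM$.

### 2.2 Definition of the problem

Fix kernels $K_1,\dots,K_L$. As in [BGR17], the index $1$ denotes the outermost layer. A *machine* is a tuple of functions $f_l:\mathbb R^{d_{l+1}}\to\mathbb R^{d_l}$ from the corresponding spaces, with $d_1=1$ and $d_{L+1}=d$. It computes $h=f_1\circ\dots\circ f_L$, and $d_2,\dots,d_L$ are its *widths*.

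Given data $(x_j,y_j)_{j=1}^N$ and weights $\lambda_l>0$, consider
$$J(f_1,\dots,f_L):=\sum_{j=1}^N\mathcal L\big(y_j,h(x_j)\big)+\sum_{l=1}^L\lambda_l\|f_l\|^2\ \to\ \min.\tag{4}$$
For *regression*, $\mathcal L(y,t)=(y-t)^2$. For *interpolation*, $\mathcal L(y,t)$ is $0$ if $t=y$ and $\infty$ otherwise. For $L=2$ these are the problems (R) and (P) of [BGR17]. We write $J^*$ for the infimum of (4) over all machines of all widths.

Throughout, $C$ denotes constants which depend at most on $L$, the kernels and the parameter $\varepsilon$ of Theorem 4.

## 3 An approximation algorithm for concatenated kernel learning

### 3.1 A comparison theorem

Let $L\ge2$, let $K_1,\dots,K_{L-1}$ be radial and let $K_L$ be an arbitrary kernel. For $\beta_2,\dots,\beta_L>0$, define $M_L:=(K_L(x_i,x_j))_{i,j}$ and
$$(M_l)_{ij}:=\varphi_l\Big(\beta_{l+1}\big[(M_{l+1})_{ii}+(M_{l+1})_{jj}-2(M_{l+1})_{ij}\big]\Big),\qquad l=L-1,\dots,1.\tag{5}$$
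This is a recursive kernel in the spirit of [CS09], in which every layer passes on its whole feature vector, scaled by $\sqrt{\beta_l}$.

**Theorem 1.** *Let $(f_1,\dots,f_L)$ be a machine of arbitrary widths with $6\|f_l\|^2\le\beta_l$ for $l=2,\dots,L$, and let $\mathbf h=(h(x_j))_{j=1}^N$. Then*
$$\mathbf h\mathbf h^T\preceq 2N\,\|f_1\|^2\,M_1.\tag{6}$$

*Proof.* **Step 1: a scale of norms.** Choose $\psi_1,\dots,\psi_N\in\mathbb R^N$ with Gram matrix $M_L$, and put $E_t:=(e^{-t|\psi_i-\psi_j|^2})_{i,j}$ for $t\ge0$. Let $m_1,\dots,m_N$ be unit vectors with Gram matrix $E_{t/2}$ in a complex Hilbert space. For $u\in\mathbb C^N$ define
$$\|u\|_t:=\inf\big\{\|T\|_{\rm op}:\ \langle Tm_j,m_j\rangle=u_j\text{ for all }j\big\}\in[0,\infty].$$
Compressing $T$ to the span of the $m_j$ shows that their choice is irrelevant. This quantity is lower semicontinuous in $(u,t)$, and it is convex and absolutely homogeneous in $u$. With products of vectors taken entrywise, the following hold whenever the right-hand norms are finite:

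(a) $|a\cdot u|^2\le N\|u\|_t^2\;a^TE_ta$ for $a\in\mathbb R^N$.

(b) $\|uv\|_{t+t'}\le\|u\|_t\|v\|_{t'}$, and $\|\mathbf 1\|_0=1$.

(c) $\|\operatorname{Re}u\|_t\le\|u\|_t$, and $\|\mathbf 1+\mathrm iu\|_t^2\le1+\|u\|_t^2$ for real $u$.

(d) $\|(e^{\mathrm i\,b\cdot\psi_j})_j\|_t^2\le e^{|b|^2/(4t)}$ for $b\in\mathbb R^N$ and $t>0$.

For (a), write $a\cdot u=\operatorname{tr}(TS)$ with $S=\sum_ja_jm_jm_j^*$. The operator $S$ has rank at most $N$ and squared Hilbert–Schmidt norm $a^TE_ta$. For (b), take tensor products. For (c), note that $(T+T^*)/2$ represents $\operatorname{Re}u$, and that $\|I+\mathrm iT\|^2=1+\|T\|^2$ for self-adjoint $T$. For (d), let $m_j\in L^2(\mathbb R^N)$ be the square root of the density of $\mathcal N(2\sqrt t\,\psi_j,I)$, and let $T$ be multiplication by $\omega\mapsto\exp\big(\mathrm i\,b\cdot\omega/(2\sqrt t)+|b|^2/(8t)\big)$.

**Step 2: a random representation of each layer.** Let $z_j^l:=f_{l+1}\circ\dots\circ f_L(x_j)$. We claim that for $l=L-1,\dots,1$ there are a random variable $\tau_l\ge0$ and a linear map $f\mapsto U_l(f)$, from the scalar RKHS of $K_l$ to real random vectors, such that
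$$\mathbb E\,E_{\tau_l}=M_l,\qquad\mathbb E\,U_l(f)=(f(z^l_j))_j,\qquad\mathbb E\,\|U_l(f)\|_{\tau_l}^2\le2\|f\|^2.\tag{7}$$

Fix $l$, write $\beta=\beta_{l+1}$, and let $(s,\gamma)$ be as in (1) for $K_l$. We first construct $\tau_l$, with $(s,\tau_l)$ independent of $\gamma$, and a random vector $V$ such that
$$\mathbb E[V\mid s,\gamma]=\big(e^{\mathrm i\sqrt{2s}\,\gamma\cdot z_j^l}\big)_j,\qquad\mathbb E\big[\|V\|_{\tau_l}^2\mid s,\gamma\big]\le\exp\big(2\|\gamma\cdot f_{l+1}\|^2/\beta\big).\tag{8}$$

For $l=L-1$, take $\tau_l=s\beta$ and $V=(e^{\mathrm i\sqrt{2s}\,\gamma\cdot z_j^l})_j$. Then $\mathbb E E_{\tau_l}=M_l$ by (5). We have $\gamma\cdot z_j^l=b\cdot\psi_j$ for some $b$ with $|b|\le\|\gamma\cdot f_L\|$, so (8) follows from (d).

For $l<L-1$, let $\kappa$ be Poisson distributed with mean $2s\beta$, given $s$. Let $(\tau^{(k)},U^{(k)})_{k\ge1}$ be independent copies of $(\tau_{l+1},U_{l+1})$, independent of $(s,\gamma,\kappa)$. Put
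$$\tau_l:=\sum_{k=1}^\kappa\tau^{(k)},\qquad V:=\prod_{k=1}^\kappa\Big(\mathbf 1+\frac{\mathrm i\,U^{(k)}(\gamma\cdot f_{l+1})}{\sqrt{2s}\,\beta}\Big).$$
We apply the identity $\mathbb E[q^\kappa\mid s]=e^{2s\beta(q-1)}$ three times.

* It gives $\mathbb E[(E_{\tau_l})_{ij}\mid s]=\exp\big(-2s\beta(1-(M_{l+1})_{ij})\big)$. Since $M_{l+1}$ has unit diagonal, this implies $\mathbb E E_{\tau_l}=M_l$.
* Together with (7) for $l+1$, it gives the first formula in (8).
* By (b), (c) and (7), the conditional expectation of $\|V\|^2_{\tau_l}$ given $s,\gamma,\kappa$ is at most $\big(1+\|\gamma\cdot f_{l+1}\|^2/(s\beta^2)\big)^\kappa$. The second formula in (8) follows.

The quadratic form $\gamma\mapsto\|\gamma\cdot f_{l+1}\|^2$ has nonnegative eigenvalues $\sigma_k$ with sum $\|f_{l+1}\|^2\le\beta/6$. Therefore
$$\mathbb E\big[\|V\|_{\tau_l}^2\mid s\big]\le\prod_k(1-4\sigma_k/\beta)^{-1/2}\le(1-2/3)^{-1/2}\le2.$$
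Now define $U_l(f):=\operatorname{Re}\mathbb E[\hat f(s,\gamma)V\mid s,\tau_l]$. By (1) and (8) it has the required mean. By (c), the inequalities of Jensen and Cauchy–Schwarz, and the independence of $\gamma$ from $(s,\tau_l)$,
$$\|U_l(f)\|_{\tau_l}^2\le\mathbb E\big[|\hat f|^2\mid s\big]\;\mathbb E\big[\|V\|^2_{\tau_l}\mid s,\tau_l\big].$$
Taking expectations completes the proof of (7).

**Step 3: conclusion.** For $a\in\mathbb R^N$, (7) and (a) give
$$|a\cdot\mathbf h|\le\sqrt N\;\mathbb E\Big[\|U_1(f_1)\|_{\tau_1}\,(a^TE_{\tau_1}a)^{1/2}\Big]\le\sqrt{2N}\,\|f_1\|\,(a^TM_1a)^{1/2}.$$
This is (6). ∎

For $u=\mathbf 1$, property (a) is a case of Vybíral's variant of Schur's product theorem [Vy20]. Applying it in every layer would cost a factor $N$ each time. The norms $\|\cdot\|_t$ let us pay this factor only once. The vector $V$ is the Poisson estimator from Monte Carlo simulation [BP06], and the link between recursive kernels and branching processes appears in [LT22].

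Networks have been embedded into a fixed recursive RKHS before [ZLJ16], with norm bounds that grow very rapidly with the weights and the depth. The factor in (6) depends on neither, because equality is required only on the data.

### 3.2 Solving the minimization problem

For $\theta>0$, set $\beta_l=6\theta/\lambda_l$ in (5). Let $R(\theta)$ be the minimum of the single-layer problem with kernel matrix $M_1$ and weight $\lambda_1$. For regression, $R(\theta)=\lambda_1\,y^T(M_1+\lambda_1I)^{-1}y$. The algorithm starts at
$$\theta_0=\frac{\lambda_1}{1+\lambda_1}\max_jy_j^2$$
and doubles $\theta$ until $R(\theta)\le2N\theta$.

**Corollary 2.** *For regression and interpolation with $0<J^*<\infty$, the algorithm stops after at most $2+\log_2(J^*/\theta_0)$ single-layer problems. It yields a machine of widths $N$ with*
$$J\le12\,L\,N\,J^*.$$
*For regression, $J^*/\theta_0\le N(1+1/\lambda_1)$.*

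*Proof.* Since $|h(x_j)|\le\|f_1\|$, we have $J^*\ge\min_t\{(y_j-t)^2+\lambda_1t^2\}$ for each $j$, so $J^*\ge\theta_0$. For regression, the zero machine gives $J^*\le N\max_jy_j^2$.

If $\theta>J^*$, there is a machine with $J\le\theta$, and it satisfies $6\|f_l\|^2\le\beta_l$. By Theorem 1 its values are attained with the matrix $M_1$ at squared norm at most $2N\|f_1\|^2$. Thus $R(\theta)\le2N\theta$, and the algorithm stops with $\theta\le2J^*$.

It remains to realize $M_1$ by a machine. Proceed from $l=L$ to $l=2$, and suppose that the inputs $\tilde z_j$ of layer $l$ have kernel matrix $M_l$. Choose an orthonormal basis $v_1,\dots,v_r$ of $\operatorname{span}_jK_l(\tilde z_j,\cdot)$ and set $\tilde f_l=\sqrt{\beta_l}\,(v_1,\dots,v_r,0,\dots,0)$. Then $\|\tilde f_l\|^2\le N\beta_l$. The outputs have Gram matrix $\beta_lM_l$, so the next kernel matrix is $M_{l-1}$. With the single-layer minimizer as outer function,
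$$J\le R(\theta)+6(L-1)N\theta\le6LN\theta\le12LNJ^*.\qquad∎$$

The guarantee depends neither on the weights $\lambda_l$ nor on the conditioning of the data. Each iteration takes $O(N^3+LN^2)$ arithmetic operations and kernel evaluations. For regression, perturbing $M_1$ by $\lambda_1/2$ in operator norm changes $R(\theta)$ by at most a factor two. For Hölder kernels and fixed $L$, polynomially many digits therefore suffice to compute $J^*$ within a factor $O(N)$.

## 4 Lower bounds for concatenated kernel learning

### 4.1 Construction of the data

Both lower bounds start from a labeled random point on the torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$ and lift it to $\mathbb R^n$. We always take $n$ sufficiently large. Let $\rho_k(x)=(kn)^{-n/2}e^{-\pi|x|^2/(kn)}$. Poisson summation gives
$$\Big|\sum_{x\in\vartheta+\mathbb Z^n}\rho_k(x)-1\Big|\le\sum_{v\in\mathbb Z^n\setminus\{0\}}e^{-\pi kn|v|^2}\le2^{-n}\qquad(\vartheta\in\mathbb T^n,\ k\ge1/3).\tag{9}$$

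For a real signed measure $\nu$ on $\mathbb T^n$, write $\hat\nu(v)=\int e^{2\pi\mathrm i\,v\cdot\vartheta}d\nu(\vartheta)$, and define the measure $\nu^{[k]}$ on $\mathbb R^n$ by
$$\int F\,d\nu^{[k]}:=\int\sum_{x\in\vartheta+\mathbb Z^n}F(x)\rho_k(x)\,d\nu(\vartheta).$$
A *$k$-lift* of $\vartheta$ is a random point $x\in\vartheta+\mathbb Z^n$ with probabilities proportional to $\rho_k(x)$. It can be sampled coordinate by coordinate, with exponentially small error. If $y\in\{\pm1\}$ and $\nu=\mathbb E[y\,\delta_\vartheta]$, then by (9) the measures $\mathbb E[y\,\delta_x]$ and $\nu^{[k]}$ differ by at most $2^{-n}$ in total variation norm.

**Lemma 3.** *Let $\mu$ be a probability measure on $\mathbb T^n$, let $|\nu|\le\mu$, and let $|\hat\nu(v)|\le\eta$ for all $v\in\mathbb Z^n$, where $2^{-n/2}\le\eta\le1$. Then, with an absolute constant $C$:*

*(a) $\big|\int e^{\mathrm i\xi\cdot x}\,d\nu^{[1]}(x)\big|\le C\eta$ for all $\xi\in\mathbb R^n$.*

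*(b) If also $|\hat\mu(v)|\le\eta$ for all $v\ne0$, then for $k\ge1$ every real polynomial $P$ of degree at most $k$ satisfies*
$$\Big|\int e^{\mathrm iP}\,d\big(\nu^{*(k+1)}\big)^{[k+1]}\Big|\le C\,\eta^{2^{-k}}.$$

The proof is given in Appendix A.

### 4.2 A matching lower bound for the finite-sample problem

We use the hardness of the nearest codeword problem. Given a linear code $\mathcal C\subseteq\mathbb F_2^n$, a vector $t$ and an integer $1\le r\le n$, it is NP-hard to distinguish between the following cases:

* *yes:* some $w\in t+\mathcal C$ has Hamming weight at most $r$;
* *no:* every $w\in t+\mathcal C$ has Hamming weight at least $r\log^5n$.

This follows from the reduction of [ABSS97], applied to label cover with soundness $(\log n)^{-c}$, which is NP-hard for every constant $c$ [DS14].

**Theorem 4.** *Let $L\ge2$ and $\varepsilon>0$. Let $K_1$ be a Hölder radial kernel, let $K_2,\dots,K_{L-1}$ be smooth radial kernels, and let $K_L$ be a smooth radial or a polynomial kernel. Let all $\lambda_l=1$. A randomized polynomial-time reduction maps each nearest codeword instance to rational data and a number $J_0$ such that, with probability $1-o(1)$:*

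*(i) in the yes case, a machine with all widths one interpolates the data with $J\le J_0$;*

*(ii) in the no case, every machine of arbitrary widths has $J>N^{1-\varepsilon}J_0$, for regression and hence for interpolation.*

*Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the optimal value of (4) cannot be approximated within $N^{1-\varepsilon}$ in polynomial time, whether the widths are prescribed or free.*

*Proof.* **Step 1: integer samples.** Put $N=n^{\lceil7/\varepsilon\rceil}$ and $Q=2\lceil\sqrt r\log n\rceil$. Draw $c\in\mathcal C^\perp$ and $e\in\{0,1\}^n$ uniformly and independently, and set
$$y=(-1)^{t\cdot c},\qquad\vartheta=c/2+e/Q\in\mathbb T^n.$$
Let $a\in\mathbb Z^n$ be $Q$ times a $1$-lift of $\vartheta$, and let $(a_j,y_j)_{j\le N}$ be independent copies of $(a,y)$. With probability $1-o(1)$ all coordinates of all lifts are at most $n$ in modulus, so that $|a_j|_1\le n^3$.

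In the yes case, regard $w$ as an element of $\{0,1\}^n$. Then
$$w\cdot a\equiv(Q/2)\,t\cdot c+w\cdot e\pmod Q.$$
By Hoeffding's inequality, $\big|w\cdot e-|w|_1/2\big|<Q/4$ except with probability $2e^{-Q^2/(8r)}=n^{-\omega(1)}$. Hence, with probability $1-o(1)$,
$$w\cdot a_i=w\cdot a_j\ \Longrightarrow\ y_i=y_j.\tag{10}$$

In the no case, let $\nu=\mathbb E[y\,\delta_\vartheta]$. Then $\hat\nu(v)=0$ unless $v\bmod2\in t+\mathcal C$. Such a $v$ has at least $r\log^5n$ odd coordinates, and $Q$ is even. Thus
$$|\hat\nu(v)|\le\prod_k|\cos(\pi v_k/Q)|\le\cos(\pi/Q)^{r\log^5n}\le e^{-(\log^3n)/4}.$$
Lemma 3(a) gives $\sup_\xi|\mathbb E\,ye^{\mathrm i\xi\cdot a}|=n^{-\omega(1)}$. Now apply Hoeffding's inequality on a grid of mesh $1/(Nn^3)$ in $[0,2\pi]^n$, which has $e^{O(n\log n)}$ points. With probability $1-o(1)$ we obtain
$$\sup_{\xi\in\mathbb R^n}\Big|\sum_jy_je^{\mathrm i\xi\cdot a_j}\Big|\le n\sqrt N.\tag{11}$$

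**Step 2: the data.** Let $B$ be a sufficiently large fixed integer power of $N$. Put $\delta=B^{1-L}$, $u_j=\delta^2|a_j|^2$ and
$$x_j=\Big(\delta a_j,\ 1-\tfrac12(u_j+u_j^2),\ b_j\Big)\in\mathbb Q^{n+5},\qquad|b_j|^2=u_j^2\Big(1-\tfrac14(1+u_j)^2\Big).$$
A suitable $b_j\in\mathbb Q^4$ exists by the four-square theorem. It can be found by exhaustive search, since all numerators and denominators are polynomially bounded. Then $|x_j|=1$, and with $x_*=(0,1,0)$ we have
$$|x_j-x_*-(\delta a_j,0,0)|\le2u_j.$$
The data are $(x_j,By_j)$, and $J_0=B^2n^4$.

**Step 3: the yes case.** Choose $s_0>0$ with $\pi_1([s_0,\infty))\ge1/2$ and put $\Delta=2/\sqrt{s_0}$. On the unit sphere, $K_L$ is a power series in $x\cdot x'$ with nonnegative coefficients and a positive linear coefficient. So there is a scalar $f_L$ with
$$f_L(x_j)=\Delta B\delta\,(w\cdot a_j),\qquad\|f_L\|^2\le CB^2n.$$

For $1<l<L$, let $q_l$ be the multiple of $\partial_{z'}K_l(z',\cdot)|_{z'=0}$ on $\mathbb R$ with $q_l'(0)=2$, and let $f_l=Bq_l$. Then $\|f_l\|\le CB$, $q_l(0)=0$, and $1\le q_l'\le3$ on a fixed neighborhood of $0$. The inputs of these layers have modulus at most $Cn^3/B$, so they stay in that neighborhood.

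The inputs of $f_1$ therefore take at most $2n^3+1$ values, which are $\Delta$-separated and determine the labels by (10). For $s\ge s_0$, the Gaussian kernel matrix of these values is $\succeq I/2$ by diagonal dominance. So their $K_1$-matrix is $\succeq I/4$, and there is an interpolant with $\|f_1\|^2\le4B^2(2n^3+1)$. Altogether $J\le CB^2n^3\le J_0$.

**Step 4: the no case.** We show that $J\ge NB^2/(64n^2)$, which exceeds $N^{1-\varepsilon}J_0$. We may assume $J\le NB^2/2$. Then all norms are at most $B\sqrt N$, and the bound on the loss gives
$$\sum_jy_jh(x_j)\ge NB/4.\tag{12}$$

Let $g=f_2\circ\dots\circ f_L$. By (3) and the chain rule, its first and second derivatives on the unit ball are bounded by $C(B\sqrt N)^{2L-3}$. Taylor's formula at $x_*$ yields a matrix $W$ with
$$|g(x_j)-g(x_*)-Wa_j|\le C(B\sqrt N)^{2L-3}\delta^2n^6\le CN^Ln^6/B.$$
By (2) and the choice of $B$, replacing $g(x_j)$ by $g(x_*)+Wa_j$ changes the value of $f_1$ by at most $\|f_1\|/N$. Now (1) and (11) give
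$$\sum_jy_jh(x_j)\le\|f_1\|+\mathbb E\Big[|\hat f_1|\,\Big|\sum_jy_je^{\mathrm i\sqrt{2s}\,\gamma\cdot Wa_j}\Big|\Big]\le2n\sqrt N\,\|f_1\|.$$
With (12) we obtain $\|f_1\|^2\ge NB^2/(64n^2)$. ∎

The same gap holds for $\lambda_1=\dots=\lambda_L=\lambda\le1$, with $\lambda J_0$ in place of $J_0$. Note also that Step 4 uses only the translation invariance and Hölder continuity of $K_1$. For any fixed $d_2$, the theorem thus covers the tensor-product Matérn outer kernels of [BGR17] as well, with Step 3 carried out along a coordinate axis.

### 4.3 A lower bound for the infinite-sample problem

The scaling in Theorem 4 forces the inner layers to be almost linear. A learner who only cares about the risk $\mathbb E(y-h(x))^2$ could avoid this by using more layers, rougher kernels or much larger norms. We now show that none of these helps.

Fix $L$ and Hölder radial kernels $K_1,\dots,K_L$ which can be evaluated to any precision in polynomial time. Put
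$$B=B(d):=\exp\big((\log d)^{1+\epsilon}\big),\qquad\epsilon:=\frac1{2L+2}.$$
This grows faster than every polynomial in $d$. We call a distribution on $\mathbb R^d\times\{\pm1\}$ *simple* if some two-layer machine with the kernel $e^{-|z-z'|^2}$ in both layers, width one and norms at most $d^7$ has risk at most $1/B$. The zero function has risk $1$.

**Theorem 5.** *Suppose that a randomized algorithm with access to samples runs in time $2^{\operatorname{polylog}d}$ and always returns an $L$-layer machine, given by finite kernel expansions, with arbitrary widths and all $\|f_l\|\le B$. Suppose that for every simple distribution it achieves risk at most $1-B^{-1/2}$ with probability at least $2/3$. Then $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}n})$.*

The proof reduces deep machines to polynomial phases by the following lemma, which is proved in Appendix B. We write $[t]$ for the projection of $t\in\mathbb R$ onto $[-1,1]$.

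**Lemma 6.** *There is a constant $C$ with the following property. Let $B\ge C$ and let $m$ be an integer with $C\log^2B\le m\le B$. Let $(x,y)$ be random with $|y|\le1$ and $\mathbb P(|x|>B)\le1/B$. Then every machine with all $\|f_l\|\le B$ satisfies*
$$\big|\mathbb E\,y\,[h(x)]\big|\le\frac CB+B^{Cm}\sup_P\big|\mathbb E\,y\,e^{\mathrm iP(x)}\big|,$$
*where $P$ ranges over the real polynomials of degree at most $(C\log B/\log m)^L$.*

We also use Khot's reduction to the shortest vector problem [Kh05], as analyzed by Haviv and Regev [HR12]. There are a constant $\gamma_0<1$ and a randomized polynomial-time map from formulas to lattices $\Lambda_1\subseteq\mathbb Z^{n_1}$ and integers $d_0\le n_1$ such that the following holds with probability at least $9/10$.

* If the formula is satisfiable, $\Lambda_1$ has a nonzero vector of length at most $\gamma_0\sqrt{d_0}$.
* Otherwise, for every $p$, all nonzero vectors of $\Lambda_1^{\otimes p}$ have length at least $d_0^{p/2}$.

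*Proof of Theorem 5.* Take $p=\lceil(\log n_1)^{1/\epsilon-1}\rceil$ and set
$$\Lambda=\Lambda_1^{\otimes p},\qquad d=n=n_1^p,\qquad G=\gamma_0^{-p},\qquad r=(\gamma_0\sqrt{d_0})^p\le\sqrt n.$$
Then $n$ is quasi-polynomial in $n_1$, and $\log G\asymp(\log n)^{1-\epsilon}$. A shortest nonzero vector of $\Lambda$ has length at most $r$ in the yes case and at least $Gr$ in the no case.

Choose a random nonzero homomorphism $\Lambda\to\mathbb Z/2\mathbb Z$. Let $\Lambda'$ be its kernel and fix $t\in\Lambda\setminus\Lambda'$. Put $k=\lfloor\frac18\log_2G\rfloor$. A sample $(x,y)$ is generated as follows.

1. Draw $c$ uniformly from the group $\{c\in\mathbb T^n:v\cdot c\in\mathbb Z\text{ for all }v\in\Lambda'\}$, using the Smith normal form. Set $y=e^{2\pi\mathrm i\,t\cdot c}\in\{\pm1\}$.
2. Draw $e\sim\mathcal N(0,I/(Gr^2))$, let $a$ be a $(k+1)$-lift of $c+e$, and set $x=a/n^5$.

This can be done to any precision in time polynomial in $n$ and the number of digits. Except with probability $e^{-n}$ we have $|a|\le n^2$.

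*The yes case.* A shortest nonzero vector $w$ is not in $2\Lambda$, so $w\in t+\Lambda'$ with probability at least $1/2$. Assume this. Then $w\cdot a\equiv t\cdot c+w\cdot e\pmod1$, and $|w\cdot e|\le1/8$ except with probability $2e^{-G/128}$. Define
$$f_2(x)=n^6(w\cdot x)\,e^{-|x|^2},\qquad f_1(z)=\frac1{\sqrt\pi}\int_{-n^4}^{n^4}\operatorname{sign}\big(\cos(2\pi z'/n)\big)\,e^{-(z-z')^2}dz'.$$
We have $\|f_2\|=n^6|w|/\sqrt2\le n^7$, $\|f_1\|\le2n^4$ and $|f_1|\le1$.

If $|a|\le n^2$ and $|w\cdot e|\le1/8$, then $|f_2(x)-n\,w\cdot a|\le1$. The sign in the integrand then equals $y$ within distance $n/8-2$ of $f_2(x)$, so $|f_1(f_2(x))-y|\le e^{-n}$. Hence the risk is at most $8e^{-G/128}+5e^{-n}\le1/B$, and the distribution is simple.

*The no case.* Let $e'$ be a centered Gaussian with $1/(k+1)$ times the covariance of $e$. Let $\mu$ be the law of $c+e'$ and let $\nu=\mathbb E[y\,\delta_{c+e'}]$. Their Fourier coefficients equal those of $e'$ on $\Lambda'$ and on $t+\Lambda'$, respectively, and vanish elsewhere. Therefore $\mathbb E[y\,\delta_{c+e}]=\nu^{*(k+1)}$, and Lemma 3(b) applies with $\eta=e^{-G/(k+1)}$. It gives
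$$\big|\mathbb E\,y\,e^{\mathrm iP(x)}\big|\le\exp(-G^{3/4})\qquad\text{whenever }\deg P\le k.$$
Apply Lemma 6 with $m=\lceil\sqrt G\rceil$. The degree there is $O((\log n)^{2\epsilon L})$, which is at most $k$ because $2\epsilon L<1-\epsilon$. Moreover $B^{Cm}\le\exp(G^{2/3})$. So every admissible machine has $\mathbb E\,y[h(x)]\le C/B$.

*The decision.* Since $(y-h)^2\ge(y-[h])^2\ge1-2y[h]$, a risk of at most $1-B^{-1/2}$ implies $\mathbb E\,y[h(x)]\ge B^{-1/2}/2$. We run the learner, estimate this correlation from $\lceil B^2\rceil$ fresh samples, and accept if the estimate exceeds $B^{-1/2}/4$.

Satisfiable formulas are accepted with probability at least $\frac9{10}\cdot\frac12\cdot\frac23-o(1)=\frac3{10}-o(1)$. All others are accepted with probability at most $\frac1{10}+o(1)$. Repetition gives bounded error in quasi-polynomial time. ∎

### 4.4 Relation to hardness results for neural networks

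For norm-regularized neural networks of unbounded width, NP-hardness is known for the conditional gradient step [Ba17] and for approximation within a small constant factor [WP23]. Corollary 2 and Theorem 4 instead locate the exponent of the best ratio, at every depth.

Worst-case hardness against learners with a richer hypothesis class is known, for instance, for functions of constantly many halfspaces [KS11] and for polynomial thresholds of constant degree [BGS18]. For general programs it is known with a subpolynomial increase in size [Hi22], and there are barriers to removing all restrictions [ABX08]. We are not aware of an earlier result of this kind which allows arbitrary constant depth, width and polynomial norm.

Under cryptographic assumptions, periodic neurons cannot be learned by any hypothesis class [BRST21, SZB21]. Those results assume that lattice problems remain hard for polynomial factors at which they lie in $\mathrm{NP}\cap\mathrm{coNP}$ [AR05]. Theorem 5 needs only an assumption on NP.

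Noisy Gaussian samples from a dual lattice are borrowed from that literature. Noisy dual codewords were used to hide a bit from linear tests in [BIOW20]. Lemma 3(b) transfers Viola's theorem on sums of small-bias distributions [Vi09] from finite fields to real polynomials, and over finite fields such sums entered hardness proofs in [GKS10].

## 5 Conclusion

We determined the approximability of the minimization problem which the representer theorem of [BGR17] produces. For smooth radial kernels and every fixed number of layers, the ratio $O(N)$ is attained without learning any features, and the ratio $N^{1-\varepsilon}$ is NP-hard under randomized reductions. Under a quasi-polynomial version of this assumption, deeper and wider machines cannot even learn two-layer targets weakly.

These are worst-case statements in growing input dimension, so better guarantees will have to use properties of the data. The case of fixed input dimension remains open, as do polynomial outer kernels of degree at least two. We also do not know the best ratio for small prescribed widths, since our algorithm uses width $N$.

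## Appendix A: Proof of Lemma 3

We write $\|\cdot\|$ for the total variation norm and $\mathfrak m$ for the Haar measure on $\mathbb T^n$. Thus $\mathfrak m^{[k]}$ has the density $\rho_k$. We need two facts for $k\ge1$.

First, for signed measures $\omega,\sigma$ on $\mathbb T^n$,
$$\big\|\omega^{[k]}*\sigma^{[1]}-(\omega*\sigma)^{[k+1]}\big\|\le2^{1-n}\|\omega\|\,\|\sigma\|.\tag{13}$$
It suffices to check this for point masses. There it follows by applying (9) to the sum over $u$ in
$$\rho_k(z-u)\rho_1(u)=\rho_{k+1}(z)\,\rho_{k/(k+1)}\big(u-z/(k+1)\big).$$

Second, if $\|\sigma\|\le2$, $|\hat\sigma|\le\eta$ and $|F|\le1$, then
$$\int\Big|\int F(x+u)\,d\sigma^{[1]}(u)\Big|^2\rho_k(x)\,dx\le C\eta^2.\tag{14}$$
To see this, put
$$A_x(\vartheta)=\sum_{u\in\vartheta+\mathbb Z^n}F(x+u)\rho_1(u),\qquad I(\vartheta,\vartheta')=\int A_x(\vartheta)\overline{A_x(\vartheta')}\rho_k(x)\,dx.$$
The left-hand side of (14) is $\iint I\,d\sigma\,d\sigma$. Substituting $z=x+u$ gives
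$$I(\vartheta,\vartheta')=\int\sum_{b\in\vartheta'-\vartheta+\mathbb Z^n}F(z)\overline{F(z+b)}\sum_{u\in\vartheta+\mathbb Z^n}\rho_k(z-u)\rho_1(u)\rho_1(u+b)\;dz.$$

As a function of $u$, the last summand is a multiple of a translate of $\rho_{k'}$ with $k'=(2+1/k)^{-1}\ge1/3$. By (9), the inner sum equals the corresponding integral up to a factor $1\pm2^{-n}$. Hence $I$ is within $C2^{-n}$ of a function of $\vartheta'-\vartheta$.

At a cost of $C2^{-n}\le C\eta^2$, we may thus shift both arguments by $\vartheta_0$ and average over $\vartheta_0\sim\mathfrak m$. By Parseval's identity on $\mathbb T^n$,
$$\int\Big|\int A_x(\vartheta+\vartheta_0)\,d\sigma(\vartheta)\Big|^2d\mathfrak m(\vartheta_0)\le\eta^2\sup|A_x|^2\le4\eta^2.$$
This proves (14).

Part (a) is (14) with $\sigma=\nu$ and $F(x)=e^{\mathrm i\xi\cdot x}$. For part (b), define
$$e_k:=\sup_{\deg P\le k-1}\Big|\int e^{\mathrm iP}\,d(\mu^{*k}-\mathfrak m)^{[k]}\Big|.$$
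By (9), $e_1\le2^{-n}\le\eta$.

Let $\deg P\le k$, let $|\omega|\le\mu^{*k}$, let $\sigma$ be as in (14), and put $H(x)=\int e^{\mathrm iP(x+u)}d\sigma^{[1]}(u)$. The polynomial $P(x+u)-P(x+u')$ has degree at most $k-1$ in $x$. So $|H|^2$ is a superposition of phases of degree at most $k-1$, with total mass at most $5$. With (14) this gives
$$\int|H|^2\,d(\mu^{*k})^{[k]}\le5e_k+C\eta^2.$$
By (13) and the Cauchy–Schwarz inequality, there is an absolute constant $C_1\ge1$ with
$$\Big|\int e^{\mathrm iP}\,d(\omega*\sigma)^{[k+1]}\Big|\le2^{2-n}+\int|H|\,d(\mu^{*k})^{[k]}\le C_1(e_k+\eta^2)^{1/2}.\tag{15}$$

Take $\omega=\mu^{*k}$ and $\sigma=\mu-\mathfrak m$, so that $\omega*\sigma=\mu^{*(k+1)}-\mathfrak m$. Then (15) gives $e_{k+1}\le C_1(e_k+\eta^2)^{1/2}$, and by induction $e_k\le2C_1^2\eta^{2^{1-k}}$. Finally, (15) with $\omega=\nu^{*k}$ and $\sigma=\nu$ yields the bound $2C_1^2\eta^{2^{-k}}$. ∎

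## Appendix B: Proof of Lemma 6

Let $C_0,\alpha$ be Hölder parameters common to all layers. Write $z^l=f_{l+1}\circ\dots\circ f_L(x)$, so that $z^L=x$ and $z^0=h(x)$. Set $\epsilon_0=1/B$ and $\epsilon_l=(\epsilon_{l-1}/B^2)^{1/\alpha}$. All these tolerances are at least $B^{-C}$.

**Step 1: short kernel expansions.** Fix $l$ and put $\eta=\epsilon_{l-1}/B$. Let $\mu$ be the law of $z^l$, and let $\Sigma f=\int f(z)K_l(z,\cdot)\,d\mu(z)$. Then $\|f\|_{L^2(\mu)}=\|\Sigma^{1/2}f\|$. For $q=(\Sigma+\eta^2/B^2)^{-1}f_l$, the spectral theorem gives
$$\|\Sigma q\|\le B,\qquad\|q\|_{L^2(\mu)}\le B^2/(2\eta),\qquad\|f_l-\Sigma q\|_{L^2(\mu)}\le\eta/2.$$

Replace the integral $\Sigma q$ by an average over $S$ independent points. The expected squared RKHS error is at most $\|q\|^2_{L^2(\mu)}/S$, and the expected sum of the moduli of the coefficients is at most $\|q\|_{L^2(\mu)}$. Hence there is an expansion $\tilde f_l=\sum_{i\le S}c_iK_l(z_i,\cdot)$ with
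$$S\le B^C,\qquad\sum_i|c_i|\le B^C,\qquad\|\tilde f_l\|\le2B,\qquad\|\tilde f_l-f_l\|_{L^2(\mu)}\le\eta.$$
By Markov's inequality, except with probability $16/B^2$,
$$|\tilde f_l(z^l)-z^{l-1}|\le\epsilon_{l-1}/4.\tag{16}$$

**Step 2: a randomized evaluation by polynomials.** Given $x$, we choose polynomial maps $P_L=\mathrm{id},P_{L-1},\dots,P_0$ such that $|P_l(x)-z^l|\le\epsilon_l$ with high probability. Suppose that $P_l$ has been chosen with this property. Let $z=P_l(x)$, $\tau=m^{-1/4}$ and $\delta=B^{-C'}$, where $C'$ is a large constant.

Draw a fresh matrix $A$ with $m$ rows and independent $\mathcal N(0,1/m)$ entries. We use the Johnson–Lindenstrauss estimate in its Gaussian form: for a fixed vector $v$, we have $\big||Av|-|v|\big|\le\tau|v|$ except with probability $2e^{-c\,m\tau^2}$, where $c>0$ is absolute. Since $m\ge C\log^2B$, this holds for $z$ and all $z-z_i$ simultaneously, except with probability $1/B$.

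Round each coordinate of $Az$ independently and without bias to a neighboring multiple of $\tau\sqrt{\delta/m}$. Call the result $\zeta_l$, so that $|\zeta_l-Az|\le\tau\sqrt\delta$. Put
$$t_i=|z-z_i|^2+\delta,\qquad\hat t_i=|\zeta_l-Az_i|^2+\delta.$$
Then $|\hat t_i^{1/2}-t_i^{1/2}|\le2\tau\,t_i^{1/2}$, and hence $|t_i-\hat t_i|\le5\tau\hat t_i$.

The function $\varphi_l$ is holomorphic and bounded by one on the right half-plane. By Cauchy's estimates, its Taylor polynomial $T_i$ of degree $p$ at $\hat t_i$ satisfies $|T_i(t_i)-\varphi_l(t_i)|\le2(5\tau)^{p+1}$. By convexity, $|\varphi_l(t_i)-\varphi_l(t_i-\delta)|\le C_0\delta^\alpha$. Define
$$P_{l-1}(x'):=\sum_ic_i\,T_i\big(|P_l(x')-z_i|^2+\delta\big).$$
This polynomial map is determined by $P_l$, $A$ and $\zeta_l$, and its degree is at most $2p\deg P_l$.

For suitable $C'$ and $p\le C\log B/\log m$, we get $|P_{l-1}(x)-\tilde f_l(z)|\le\epsilon_{l-1}/4$. By (2),
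$$|\tilde f_l(z)-\tilde f_l(z^l)|\le2B\sqrt{2C_0}\,\epsilon_l^\alpha\le\epsilon_{l-1}/2.$$
Together with (16), this gives $|P_{l-1}(x)-z^{l-1}|\le\epsilon_{l-1}$. At the end, round $P_0(x)$ in the same way to a multiple $\zeta_0$ of $1/B$.

**Step 3: summation over the rounded values.** Recall that $|z^l|\le B$ for $l<L$. So, with probability at least $1-C/B$, we have $|\zeta_0-h(x)|\le2/B$ and $|\zeta_l|\le5B$ for all $l$. Let $Z$ be the set of all sequences $\zeta=(\zeta_L,\dots,\zeta_0)$ of grid points with $|\zeta_l|\le5B$. Then $|Z|\le B^{Cm}$. Writing $\mathbf A$ for the collection of all matrices, we obtain
$$\big|\mathbb E\,y[h(x)]\big|\le\frac CB+\mathbb E_{\mathbf A}\sum_{\zeta\in Z}\Big|\mathbb E_{(x,y)}\,y\;\mathbb P(\zeta\mid x,\mathbf A)\Big|.$$

Once $\mathbf A$ and $\zeta$ are fixed, so are all the $P_l$. Therefore $\mathbb P(\zeta\mid x,\mathbf A)$ is a product of factors $\max\{0,1-|P(x)|\}$ with real polynomials $P$ of degree at most $(2p)^L$. The function $\max\{0,1-|t|\}$ is the characteristic function of the Fejér density. So the product is an average of phases $e^{\mathrm iP(x)}$ of at most this degree, and the lemma follows. ∎

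## References

[ABSS97] S. Arora, L. Babai, J. Stern, Z. Sweedyk, *The hardness of approximate optima in lattices, codes, and systems of linear equations*, J. Comput. System Sci. 54 (1997).

[ABX08] B. Applebaum, B. Barak, D. Xiao, *On basing lower-bounds for learning on worst-case assumptions*, FOCS 2008.

[AR05] D. Aharonov, O. Regev, *Lattice problems in NP ∩ coNP*, J. ACM 52 (2005).

[Ba17] F. Bach, *Breaking the curse of dimensionality with convex neural networks*, J. Mach. Learn. Res. 18 (2017).

[BD24] F. Bartolucci, E. De Vito, L. Rosasco, S. Vigogna, *Neural reproducing kernel Banach spaces and representer theorems for deep networks*, arXiv:2403.08750.

[BGR17] B. Bohn, M. Griebel, C. Rieger, *A representer theorem for deep kernel learning*, arXiv:1709.10441; J. Mach. Learn. Res. 20 (2019).

[BGS18] A. Bhattacharyya, S. Ghoshal, R. Saket, *Hardness of learning noisy halfspaces using polynomial thresholds*, COLT 2018.

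[BIOW20] O. Barta, Y. Ishai, R. Ostrovsky, D. Wu, *On succinct arguments and witness encryption from groups*, CRYPTO 2020.

[BP06] A. Beskos, O. Papaspiliopoulos, G. Roberts, P. Fearnhead, *Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes*, J. R. Stat. Soc. B 68 (2006).

[BR92] A. Blum, R. Rivest, *Training a 3-node neural network is NP-complete*, Neural Networks 5 (1992).

[BRST21] J. Bruna, O. Regev, M. J. Song, Y. Tang, *Continuous LWE*, STOC 2021.

[CS09] Y. Cho, L. Saul, *Kernel methods for deep learning*, NIPS 2009.

[Di10] F. Dinuzzo, *Kernel machines with two layers and multiple kernel learning*, arXiv:1001.2709.

[DS14] I. Dinur, D. Steurer, *Analytical approach to parallel repetition*, STOC 2014.

[GKS10] P. Gopalan, S. Khot, R. Saket, *Hardness of reconstructing multivariate polynomials over finite fields*, SIAM J. Comput. 39 (2010).

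[Hi22] S. Hirahara, *NP-hardness of learning programs and partial MCSP*, FOCS 2022.

[HR12] I. Haviv, O. Regev, *Tensor-based hardness of the shortest vector problem to within almost polynomial factors*, Theory Comput. 8 (2012).

[HSB25] T. J. Heeringa, L. Spek, C. Brune, *Deep networks are reproducing kernel chains*, arXiv:2501.03697.

[Kh05] S. Khot, *Hardness of approximating the shortest vector problem in lattices*, J. ACM 52 (2005).

[KS11] S. Khot, R. Saket, *On the hardness of learning intersections of two halfspaces*, J. Comput. System Sci. 77 (2011).

[LC04] G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui, M. Jordan, *Learning the kernel matrix with semidefinite programming*, J. Mach. Learn. Res. 5 (2004).

[LT22] T. Liang, H. Tran-Bach, *Mehler's formula, branching process, and compositional kernels of deep neural networks*, J. Amer. Statist. Assoc. 117 (2022).

[SZB21] M. J. Song, I. Zadik, J. Bruna, *On the cryptographic hardness of learning single periodic neurons*, NeurIPS 2021.

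[Vi09] E. Viola, *The sum of d small-bias generators fools polynomials of degree d*, Comput. Complexity 18 (2009).

[Vy20] J. Vybíral, *A variant of Schur's product theorem and its applications*, Adv. Math. 368 (2020).

[We05] H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2005.

[WH16] A. G. Wilson, Z. Hu, R. Salakhutdinov, E. Xing, *Deep kernel learning*, AISTATS 2016.

[WP23] Y. Wang, M. Pilanci, *Polynomial-time solutions for ReLU network training: a complexity classification via Max-Cut and zonotopes*, arXiv:2311.10972.

[WSH21] T. Wenzel, G. Santin, B. Haasdonk, *Analysis of structured deep kernel networks*, arXiv:2105.07228.

[ZLJ16] Y. Zhang, J. Lee, M. Jordan, *ℓ₁-regularized neural networks are improperly learnable in polynomial time*, ICML 2016.
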